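# Bisection planning for Markov decision processes in which few decisions matter

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for optimistic planning improve when few policies are near-optimal, and are exponential in the effective horizon $H=1/(1-\gamma)$ when most actions tie. We show that ties can be made almost free. Call a state critical if one of its $K$ actions is suboptimal, and suppose that every policy meets at most $M$ critical states in discounted expectation. The planner knows $M$ but not which states are critical, and it can restart a simulator from visited states. We give an algorithm that reaches normalized simple regret $\varepsilon$ with $H(M/\varepsilon)^\beta$ calls, where
$$\beta=O(M\log\log H)+\mathrm{poly}(M,K)\log\log(1/\varepsilon),$$
whatever the number of states and successors. Conversely, for large $H$, small $\varepsilon$ and $3\le M\le\sqrt H$, every randomized planner needs $H(1/\varepsilon)^{\Omega(M\log\log H/\log M)}$ calls. For fixed $M\ge3$, two actions and small $\varepsilon\ge1/H$, the optimal exponent is therefore $\Theta(\log\log H)$. In an arbitrary MDP, the algorithm competes with every policy that overrides random play at most $M$ times in discounted expectation, using $H\,\mathrm{polylog}\,H$ calls for fixed $M$, $K$ and $\varepsilon$.

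## 1 Introduction

Many control problems last for a long time but are decided at a few moments. In between, any action leaves the optimal value intact, although different actions lead to different states. This paper studies online planning in Markov decision processes (MDPs) of this kind. The decisive moments are unknown, and may depend on earlier actions and on chance.

Buşoniu and Munos (2012) showed that optimistic planning (OP) reaches regret $\varepsilon$ after about $\varepsilon^{-\beta}$ expansions, where $\beta$ measures the quantity of nodes that contribute to near-optimal policies. Their worst case is the MDP with equal rewards and uniform probabilities. With $K$ actions and $N$ successors it has $\beta=\log(NK)/\log(1/\gamma)$, which is linear in $H$. Yet no decision matters in that MDP. This suggests asking whether a planner can pay only for the decisions that do matter.

Our main contribution is a positive answer with a nearly matching lower bound. If $M$ decisions matter, the remaining ones contribute a factor $\log\log H$ to the exponent, and this factor cannot be removed. For fixed $M$, $K$ and accuracy, closed-loop planning then costs as much as polylogarithmically many rollouts. The lower bound comes from the difficulty of telling whether an outcome was caused by an action or by chance, and it disappears for deterministic transitions. The algorithm takes $M$ as input, in the spirit of the closing question of Buşoniu and Munos about exploiting prior knowledge of complexity.

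The algorithm, *bisection planning* (BP), starts from the value of random play and repeatedly computes the value of one more well-timed intervention. An intervention is useful only where the action changes the current value noticeably. Such states are rare, and BP locates them by bisecting simulated trajectories. Bisection can miss a change that is quickly reversed. The central step is to turn it into a sampler with known probabilities nevertheless.

Sparse sampling (Kearns et al., 2002) is independent of the number of states but exponential in $H$. StOP (Szörényi et al., 2014), TrailBlazer (Grill et al., 2016) and MDP-GapE (Jonsson et al., 2020) save work by discarding suboptimal actions, so their guarantees remain exponential when almost all actions tie. Multilevel methods are polynomial in $1/\varepsilon$ (Beck et al., 2023), but the minimax exponent for value estimation in high dimension is of order $H$ (Belomestny, 2026). Laidlaw et al. (2024) assume that a few steps of value iteration, applied to the value of random play, reveal optimal actions. This can fail when two critical decisions are far apart. Nested rollouts (Cazenave, 2009) and general schemes for optimal stopping (Chen and Goldberg, 2018) pay a power of the horizon for each level of nesting, whereas BP pays a power of its logarithm.

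Several ingredients are borrowed. Iterated optimal stopping comes from impulse control (Bensoussan and Lions, 1984), the projected iteration from variational inequalities (Lions and Stampacchia, 1967), and the telescoping estimates from multilevel Monte Carlo (Giles, 2008). Bisection is a standard way to find relevant variables (Blum et al., 1995). It is also used heuristically to find decisive steps in language-model rollouts (Luo et al., 2024; Abdin et al., 2024).

Section 2 gives background and Section 3 describes BP. Section 4 states its guarantee, Section 5 gives the lower bound and two special cases, and Section 6 concludes. The two theorems are proved in the appendices.

## 2 Background

The MDP has a countable state space, $K\ge2$ actions, rewards in $[0,1]$ and discount factor $\gamma$, with $H=1/(1-\gamma)\ge16$. We multiply returns by $1-\gamma$, so that values lie in $[0,1]$. The simple regret of action $u$ at $x_0$ is $\mathcal R=V^*(x_0)-Q^*(x_0,u)$.

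A simulator call takes an action and a previously seen state, and returns an independent next state and reward. An *expansion*, as used by OP, returns all transition probabilities and rewards of such a state. Throughout, $C$ denotes universal constants and $\|\cdot\|$ is the supremum norm.

It is convenient to read discounting as termination. After a transition with reward $r$, the process continues with probability $\gamma$. Otherwise it ends, in a terminal state $\mathsf w$ with probability $r$ and in a terminal state $\mathsf l$ with probability $1-r$. A value is then the probability of reaching $\mathsf w$. Let $P_u$ be the kernel of action $u$, set to zero at terminal states, and let $P=\frac1K\sum_uP_u$ be the kernel of *random play*. Define
$$TV=1_{\mathsf w}+\max_uP_uV,\qquad T_0V=1_{\mathsf w}+PV,\qquad \Gamma V=TV-T_0V,\qquad G=\sum_{t\ge0}P^t .$$
The *load* of a set is $\ell(S)=\|G1_S\|$, the largest expected number of visits to it under random play. For a path $\omega=(x_0,\dots,x_t)$ of length $t\ge 0$, put $\mathsf P(\omega)=\prod_{s<t}P(x_s,x_{s+1})$.

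The maps $T$ and $W\mapsto\max(T_0W,g)$ are monotone, and their $t$-th iterates are $\gamma^{t-1}$-Lipschitz. A bounded function that lies below (above) its image therefore lies below (above) the fixed point. We call this *comparison*.

A stationary, possibly randomized policy $\rho$ is **$M$-sparse** if it acts uniformly at random outside some set $\mathcal C$ and, from every state, visits $\mathcal C$ at most $M$ times in expectation before termination. The MDP is **$(M,\eta)$-sparse** if it has such a policy with $V^\rho\ge V^*-\eta$ everywhere and $\ell(\mathcal C)\le M$.

In particular, if every policy visits the critical states at most $M$ times in this sense, the MDP is $(M,0)$-sparse.

## 3 Bisection planning algorithm

BP represents a value function by a *charge* $b\ge0$:
$$V[b]=G(1_{\mathsf w}+b),\qquad\text{so that}\qquad V[b]=T_0V[b]+b .$$
At stage $k$ it has $V_k=V[b_k]$. It then considers playing randomly, with the option of stopping to collect $TV_k$ minus a toll $c_k$. The toll confines the charge of this stopping problem to the states where $\Gamma V_k\ge c_k$.

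Two kinds of procedure give access to these objects.

- A *table* for $f$ with accuracy $\xi$ holds estimates of $f(x)$ and of all $P_uf(x)$, each within $\xi$. An entry is computed when first requested and is then stored. Tildes denote values read from tables.
- A *$Z$-sampler* for a set $S$, called at $x$, returns each path $\omega$ from $x$ that ends in $S$ with probability $\mathsf P(\omega)/Z$. With the remaining probability it returns nothing.

Given $M$, $\varepsilon$ and a parameter $R$, set
$$\theta=\frac1{2M+2},\qquad c_k=\frac{(1-\theta)^k}4,\qquad m=\lceil60KR^3\rceil,\qquad \sigma_k=\frac{\theta c_k}{2m},$$
$$\alpha=\frac1{72m^2},\qquad I=\left\lceil288m^2\log\frac{16m^2R}\theta\right\rceil .$$
Let $k_*$ be the first $k$ with $4(M+1)c_k\le\varepsilon/4$, and write $c_*=c_{k_*}$. Then $\varepsilon/(50M)\le c_*\le\varepsilon/32$.

**Algorithm 1** Bisection planning

1. Set $b_0=0$.
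2. For $k=0,\dots,k_*-1$:
   - Construct by bisection (Appendix A.4–A.5) a set $S_k$ and a sampler for it, with
   $$\{\Gamma V_k\ge c_k\}\subseteq S_k,\qquad \ell(S_k)\le m.\tag{1}$$
   - Set $b^0=b_k$. For $i=0,\dots,I-1$, using tables of accuracy $\sigma_k/(32m)$, set
   $$b^{i+1}=1_{S_k}\cdot\Big(b^i+\alpha\big(\widetilde{TV_k}-c_k-\widetilde{V[b^i]}\big)\Big)^+ .$$
   - Set $b_{k+1}=(b^I-\sigma_k)^+$.
3. Read $P_uV_{k_*}(x_0)$ from a table of accuracy $c_*$. Return a maximizing action $\hat u$, and the maximum minus $c_*$ as $\hat v$.

Steps 1 and 2 only define functions. Step 3 triggers their recursive evaluation at the states where they are needed.

## 4 Analysis of bisection planning

**Theorem 1.** *Let $M\ge1$ and $0<\varepsilon\le1/16$. BP makes at most $H(M/\varepsilon)^\beta$ simulator calls, with $\beta$ and the guarantee as follows.*

*(a) If the MDP is $(M,\eta)$-sparse with $\eta\le\varepsilon/(400M)$, and $R=9M$, then $\mathrm E\,\mathcal R\le\varepsilon$ and*
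$$\beta=CM\log\log H+(MK)^C\log\log(1/\varepsilon).$$

*(b) In every MDP, if $R=50M/\varepsilon$, then with probability at least $1-\varepsilon/2$,*
$$V^\rho(x_0)-\varepsilon/3\le\hat v\le Q^*(x_0,\hat u)\quad\text{for every $M$-sparse policy }\rho,\tag{2}$$
*and $\beta=CM\log\log H+(MK/\varepsilon)^C$.*

Neither bound involves $N$, the transition probabilities, or a minimal action gap.

Simple regret usually has to be multiplied by $H$ to bound the loss of a planner called at every step. If every policy meets at most $M$ critical states, regret is incurred only at those states, so the closed-loop loss is at most $M\varepsilon$. Constant accuracy thus remains meaningful as $H$ grows.

*Proof sketch.* Each stage imitates one more intervention of $\rho$, so the error bound halves every $O(M)$ stages. A bound on quadratic variation shows that the states worth an intervention have small load. On a set of small load, $G$ is bounded and coercive in a suitable $L^2$ space. The inner loop therefore converges in a number of steps independent of $H$. Finally, bisection samples this set with polylogarithmically many calls to earlier stages. Only the innermost rollouts pay the factor $H$. □

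## 5 Some interesting classes of MDPs

### 5.1 Hidden decisions

OP can need exponential time even when $M=1$. Take a deterministic binary tree with zero rewards up to depth $\lceil H\rceil$. After that depth, rewards are 1 below one root action and 0 below the other. OP proceeds breadth-first and sees no reward for $2^{\Omega(H)}$ expansions.

The next result applies to all planners.

**Theorem 2.** *Let $H\ge C$, $3\le M\le\sqrt H$ and $\varepsilon\le1/C$. Consider the MDPs with $K=N=2$ in which every policy, from every state, meets at most $M$ critical states in discounted expectation. If a randomized planner makes at most $n$ expansions and has $\mathrm E\,\mathcal R\le\varepsilon$ on all of them, then*
$$n\ge H\,(1/\varepsilon)^{M\log\log H/(C\log M)} .$$

For fixed $M\ge3$ and $1/H\le\varepsilon\le1/C$, the minimax cost on this class is therefore $H\varepsilon^{-\Theta(\log\log H)}$. In particular, no planner is polynomial in $H$ and $1/\varepsilon$ jointly, even for $M=3$.

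If $M$ and $\varepsilon\le1/(CM)$ are fixed and $H\to\infty$, the cost is $H(\log H)^p$, with
$$\frac{M\log(1/\varepsilon)}{C\log M}\le p\le CM\log(1/\varepsilon).$$

### 5.2 Deterministic transitions

Without chance, the standard method of keeping the best random rollout has an exponent independent of $H$.

**Proposition 3.** *In a deterministic $(M,0)$-sparse MDP with $M\ge1$, expected regret $\varepsilon\le1/16$ is achievable with $H\varepsilon^{-CM\log K}$ calls.*

*Proof.* Let $D=\lceil H\log(2/\varepsilon)\rceil$. Since $\gamma^H\ge1/4$, the optimal sparse policy $\rho$ visits $\mathcal C$ at most $4M$ times in expectation during any $\lfloor H\rfloor$ steps of the original MDP. With probability at least $1/2$, it therefore makes at most $v=CM\log(1/\varepsilon)$ visits in $D$ steps. Each such trajectory is at least $K^{-v}$ times as likely under random play as under $\rho$.

Among $\lceil2K^v\log(2/\varepsilon)\rceil$ random rollouts of length $D$, one thus uses only optimal actions with probability at least $1-\varepsilon/2$. The first action of the best rollout then has regret at most $\gamma^D\le\varepsilon/2$. □

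### 5.3 Random play that is sometimes flawless

**Proposition 4.** *Suppose that, from every state, random play takes only optimal actions until termination with probability at least $q$. Then the MDP is $(K/q,0)$-sparse.*

*Proof.* Let $\mathcal C$ be the set of critical states. Let $\rho$ draw a uniform action and replace it by an optimal one if it is suboptimal. Under $\rho$ and under random play, each suboptimal draw is the last one with probability at least $q$, so there are at most $1/q$ of them in expectation. Each visit to $\mathcal C$ produces one with probability at least $1/K$. □

In a stochastic MDP the best rollout may merely have been lucky, so the method of Proposition 3 fails. Theorem 1 shows that $H\,\mathrm{polylog}\,H$ calls still suffice for fixed $q$, $K$ and $\varepsilon$.

## 6 Conclusions

When a bounded number of decisions matter and the required accuracy is at least $1/H$, the exponent of closed-loop planning grows as $\log\log H$. A large set of near-optimal policies is thus not in itself a serious obstacle.

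Our bounds leave a factor $\log M$ in the leading term, and the second term of $\beta$ is probably far from optimal. The constants make BP impractical as stated. Adapting to an unknown $M$ is also open.

## A Proof of Theorem 1

### A.1 Preliminaries

Let $\Lambda$ be an integer confidence parameter, fixed in A.6, and let $d=\lceil\log_2(H\Lambda)\rceil$. A rollout of random play is a 1-sampler for the terminal states. We cap it at $\lceil H\Lambda\rceil$ steps, which has an effect with probability at most $e^{-\Lambda}$.

**The ideal run.** Procedures are defined in a fixed order, and each calls only earlier ones. Give each table entry and each sampler call its own random seed, which includes the simulator's randomness.

The *ideal* version of a procedure runs the same code on ideal subroutines, and then corrects its output if necessary. An inaccurate table entry is replaced by the true value. A sampler's output is coupled to the exact law. We will show that, whatever the earlier ideal tables are, a correction has probability at most
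$$\nu=(2d+k_*+5)e^{-\Lambda}.$$
The real and ideal runs agree until the first correction, and the real run never uses a seed before making the corresponding call. A run of at most $n'$ calls therefore agrees with the ideal run with probability at least $1-n'\nu$.

We analyze the ideal run. There, tables are accurate functions on the whole state space, and sampler calls are exact and independent given the earlier tables.

**Spread.** Put $\mathrm{sp}f=\max_u|P_uf-Pf|$ and $\mathrm{Var}f=Pf^2-(Pf)^2$. Then $|\Gamma(V+f)-\Gamma V|\le\mathrm{sp}f$ and $(\mathrm{sp}f)^2\le K\,\mathrm{Var}f$. Also,
$$G\,\mathrm{Var}f=-f^2+G\big(f^2-(Pf)^2\big)\le2\|f\|\,G|f-Pf| .$$
Hence
$$\ell\{\mathrm{sp}f\ge\zeta\}\le 2K\,\|f\|\,\big\|G|f-Pf|\big\|\,/\zeta^2 .\tag{3}$$

**From samplers to tables.** Suppose $\delta$ vanishes outside a set that has a $Z$-sampler. Then $Z\delta(\text{endpoint})$, read as 0 when nothing is returned, has mean $G\delta(x)$. Taking one step with action $u$ first gives mean $P_uG\delta(x)$. By Hoeffding's inequality, an entry of a table for $G\delta$ with accuracy $\xi$ and failure probability $e^{-\Lambda}$ needs at most
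$$CK^2\Lambda\,(1+Z\|\delta\|/\xi)^2\quad\text{samples.}\tag{4}$$

**From lists to samplers.** Suppose a random list $\mathcal L$ contains only paths ending in $S$, and contains each such path $\omega$ an expected $\mathsf P(\omega)$ times. Let $Z\ge\ell(S)$ be an integer. Return the $i$-th element for a uniform $i\in\{1,\dots,Z\}$. Return nothing if the list is shorter, or if its construction is abandoned on an event $\mathcal A\supseteq\{|\mathcal L|>Z\}$. The total variation distance to a $Z$-sampler is then at most
$$\mathrm E\big[|\mathcal L|1_{\mathcal A}\big]/Z\le\Pr(\mathcal A)+\mathrm E(|\mathcal L|-Z)^+/Z .\tag{5}$$

### A.2 The inner loop

Fix $k$ and put $g=TV_k-c_k$. Let $W$ solve $W=\max(T_0W,g)$, and let $a=W-T_0W\ge0$. Then $W=V[a]$, and $W=g$ wherever $a>0$.

**Lemma 5.** *Suppose that $a$ and $b_k$ vanish outside $S=S_k$, that $\ell(S)\le m$, and that $\|W-V_k\|\le Rc_k$. Then*
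$$0\le b_{k+1}\le a,\qquad W-\theta c_k\le V_{k+1}\le W,$$
*and moreover $\|b_{k+1}-b_k\|\le3Rc_k$ and $\|b^i-b_k\|\le6mRc_k$ for all $i$.*

*Proof.* We have $a=(a+\alpha(g-V[a]))^+$. With $\xi=\sigma_k/(32m)$, the errors $y^i=b^i-a$ therefore satisfy
$$|y^{i+1}|\le|y^i-\alpha Gy^i|+2\alpha\xi\quad\text{on }S .$$
Also $y^0=(V_k-W)-P(V_k-W)$, so $\|y^0\|\le2Rc_k$.

Let $F$ be the substochastic kernel on $S$ of the next visit to $S$. On functions supported in $S$, restricted to $S$, we have $G=\sum_jF^j$. The function $\phi=G1_S$ satisfies $1\le\phi\le m$ and $F\phi=\phi-1\le(1-1/m)\phi$ on $S$. Thus $F^j1\le m(1-1/m)^j$.

Fix $x\in S$, put $\lambda=1+1/(2m)$, and define the measure $\mu=\sum_j\lambda^jF^j(x,\cdot)$. Its total mass is at most $2m^2$, it gives $x$ mass at least 1, and $\mu F\le\mu/\lambda$. By Jensen's inequality, $F$ has norm at most $\lambda^{-1/2}\le1-1/(6m)$ in $L^2(\mu)$. So $G$ has norm at most $6m$.

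For $f=Gy$ we have $\|f-y\|_\mu=\|Ff\|_\mu\le\|f\|_\mu$, which gives $\langle Gy,y\rangle_\mu\ge\frac12\|y\|_\mu^2$. Consequently,
$$\|y-\alpha Gy\|_\mu^2\le(1-\alpha+36\alpha^2m^2)\|y\|_\mu^2\le(1-\alpha/4)^2\|y\|_\mu^2 .$$
Iterating gives
$$|y^i(x)|\le\|y^i\|_\mu\le\sqrt2\,m\big(2Rc_k(1-\alpha/4)^i+8\xi\big).$$
This proves the bound on $b^i-b_k$, and it gives $\|y^I\|\le\sigma_k$. Hence $a-2\sigma_k1_S\le b_{k+1}\le a$. The remaining claims follow because $2\sigma_km=\theta c_k$. □

### A.3 The stages

**Lemma 6.** *In either case of Theorem 1, let $k\le k_*$ and suppose that (1) holds at all stages before $k$. Then:*

1. *$V_k\le TV_k-c_k$ wherever $b_k>0$, and $0\le V_k\le TV_k\le V^*$ everywhere.*
2. *$V_k\ge V^\rho-4c_k(1+L)$ for every $M$-sparse $\rho$, where $L(x)\le M$ is its expected number of visits to $\mathcal C$ from $x$.*
3. *$\|V^*-V_k\|\le Rc_k$.*
4. *$\ell\{\Gamma V_j\ge c_k/4\}\le m4^{k-j}$ for all $j\le k$.*

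*Proof.* Where $b_k=0$ we have $V_k=T_0V_k\le TV_k$. The first part of (i) therefore implies the second, by comparison.

Claim (iii) follows from (i) and (ii). In case (a), $\eta\le c_k/8$ and $4(M+1)\le8M$. In case (b), $Rc_k\ge1$.

We prove (i) and (ii) by induction. Both are immediate for $k=0$. Assume them for some $k<k_*$. By (i), $V_k\le\max(T_0V_k,g)$, and also $V^*\ge\max(T_0V^*,g)$. So $V_k\le W\le V^*$.

Where $a>0$ we have $g=W>T_0W\ge T_0V_k$. Where $b_k>0$ we have $g\ge V_k>T_0V_k$. In both cases $\Gamma V_k>c_k$, so both charges vanish outside $S_k$, and Lemma 5 applies.

If $b_{k+1}(x)>0$, then $a(x)>0$. Since $V_k\le V_{k+1}+\theta c_k$, at such a state
$$V_{k+1}\le W=TV_k-c_k\le TV_{k+1}-c_{k+1}.$$
This is (i).

For (ii), put $Y=V^\rho-4c_kL-c_k$. Outside $\mathcal C$ we have $L=PL$ and $V^\rho=T_0V^\rho$, so $Y\le T_0Y$. On $\mathcal C$ we have $L=1+P_\rho L$, so the induction hypothesis gives $g\ge P_\rho V_k-c_k\ge Y$. By comparison, $Y\le W$. Thus
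$$V_{k+1}\ge V^\rho-c_k(4L+1+\theta)\ge V^\rho-4c_{k+1}(1+L),$$
where the last step uses $\theta+4\theta(M+1)\le3$.

It remains to prove (iv). In case (b), $V_j-PV_j\ge0$ and $\|V_j\|\le1$. By (3), the load is at most $32K/c_k^2\le m$.

In case (a), take the near-optimal sparse policy $\rho$ and put $e=V^\rho-V_j$. Then $\|e\|\le\Delta:=8Mc_j$. Outside $\mathcal C$ we have $e-Pe=-b_j\le0$, so
$$G|e-Pe|=2G(e-Pe)^+-e\le4\Delta\,\ell(\mathcal C)+\Delta\le5M\Delta .$$
Outside $\mathcal C$ we also have $\Gamma V^\rho=TV^\rho-V^\rho\le\eta\le c_k/8$. There, $\Gamma V_j\ge c_k/4$ forces $\mathrm{sp}\,e\ge c_k/8$. By (3), the load is at most $M+40960KM^3(c_j/c_k)^2$. This is at most $m4^{k-j}$, because $c_j/c_k\le2^{k-j}$. □

### A.4 Sampling by bisection

**Lemma 7.** *Let $h=G\delta\le1$, where $\delta\ge0$ vanishes outside a set $A$ that contains the terminal states and has a $Z$-sampler. For $0<\zeta\le1$, put $z=\zeta/(8K)$ and $\kappa=z/(2d+4)$, and suppose a table for $h$ with accuracy $\kappa/4$ is given.*

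*Then there is a set $J\supseteq\{\mathrm{sp}\,h\ge\zeta\}$, whose membership is read from the table, and a procedure within total variation $(2d+5)e^{-\Lambda}$ of a $Z'$-sampler for $J$. Both $Z'$ and the number of its calls to the sampler, the table and the simulator are at most $(KZd\Lambda/\zeta)^C$.*

*Proof.* Let $J$ be the set where the spread computed from the table is at least $3\zeta/4$. It contains $\{\mathrm{sp}\,h\ge\zeta\}$, and $\mathrm{sp}\,h\ge\zeta/2$ on it. By (3), $\ell(J)\le8K/\zeta^2$.

Call a step a *jump* if it changes $\tilde h$ by more than $z$. From a state of $J$, the squared change of $h$ has mean at least $\zeta^2/(4K)$. The change thus exceeds $2z$ with probability at least $\zeta^2/(4K)-4z^2$. So a step from $J$ is a jump with probability at least $\zeta^2/(8K)$.

Below, $h(x_t)$ is set to 0 after the walk has ended. It is then a supermartingale with values in $[0,1]$.

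**Step 1: crossings.** For $1\le t<2^d$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. The *chain* of $t$ is $t,t^-,t^{--},\dots,0$. It has at most $d+1$ elements.

Consider the $d+2$ grids $z\mathbb Z+2\kappa o$, for $o=0,\dots,d+1$. A path of length $t$ is *clear* of a grid if $\tilde h(x_s)$ is at distance at least $\kappa$ from the grid for every $s$ in the chain of $t$. A number is closer than $\kappa$ to at most one of the grids, so every path is clear of some grid.

Fix a grid, which cuts the line into half-open cells. A *crossing* is a clear path of length $1\le t<2^d$ for which $\tilde h(x_t)$ and $\tilde h(x_{t^-})$ lie in different cells. Its *parent* is the longest proper prefix that is a crossing and ends at a time in the chain of $t$. If there is none, its parent is the root $(x_0)$. There are at most $d$ generations below the root.

A crossing has $|h(x_t)-h(x_{t^-})|\ge\kappa$. For times $l<r$, the supermartingale property gives
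$$\mathrm E\big(h(x_r)-h(x_l)\big)^2\le\mathrm Eh(x_r)^2-\mathrm Eh(x_l)^2+2\,\mathrm E\big(h(x_l)-h(x_r)\big).$$
Over consecutive intervals these terms sum to at most 3. The intervals $[t^-,t]$ are dyadic and have $d$ possible lengths. So the descendants $\omega'$ of the root, or of any crossing $\omega$, satisfy
$$1+\sum_{\omega'}\mathsf P(\omega')/\mathsf P(\omega)\le D:=1+3d/\kappa^2 .\tag{6}$$

**Step 2: finding children.** Let $\omega$ be the root or a crossing, of length $s$. Let $2^v$ be the largest power of two dividing $s$, with $v=d$ for the root. Call the cell of $\tilde h(x_s)$ *home*.

Call the sampler at $x_s$. If it returns a path, append that path to $\omega$ and set $l=s$. Then, for $i=v-1,\dots,0$, probe the time $l+2^i$:

- If the path reaches this time and is home there, set $l\leftarrow l+2^i$.
- Otherwise keep $l$, and record the prefix ending at the probed time if it exists and is a crossing.

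Every recorded prefix is a child of $\omega$, since it is home at all intermediate chain times.

Conversely, let $\omega'$ be a child of $\omega$, of length $t$. It is home at every chain time from $s$ to $t^-$. It is therefore recorded exactly when the sampled path extends $\omega'$ and is not home at any of certain later times that it reaches. These times are the probes that correspond to zero digits of $t$ above its lowest nonzero digit, and they depend only on $s$ and $t$. Say that a continuation from $x_t$ *passes* if it meets this condition. By the definition of a sampler,
$$\Pr(\omega'\text{ is recorded})=\frac{\mathsf P(\omega')}{\mathsf P(\omega)}\,p(\omega'),\tag{7}$$
where $p(\omega')$ is the probability that a fresh sampler call at $x_t$ returns a passing continuation.

**Step 3: $p(\omega')\ge\kappa/(2Z)$.** Let $y$ be the endpoint of the home cell that faces $\tilde h(x_t)$.

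Suppose $\tilde h(x_t)$ is above home. Then $h(x_t)\ge y+3\kappa/4$, while home states have $0\le h\le y+\kappa/4$. Start a walk at $x_t$, and let $\tau$ be the first time at which $h\le y+\kappa/4$. Since $\delta\le1_A$, optional stopping shows that the expected number of visits to $A$ before $\tau$ is at least
$$h(x_t)-(y+\kappa/4)\ge\kappa/2 .$$
The continuation ending at any such visit passes.

Suppose $\tilde h(x_t)$ is below home. Then $h(x_t)\le y-3\kappa/4$, while home states have $y-\kappa/4\le h\le1$. By the maximal inequality for nonnegative supermartingales, the walk terminates without coming home with probability at least $\kappa/2$. These continuations end in $A$ and pass.

**Step 4: removing the bias.** For each recorded $\omega'$, repeat the sampler call at its endpoint until a continuation passes, making at most $n_1=\lceil2Z\Lambda/\kappa\rceil$ calls. Create one copy of $\omega'$ for each call made. The expected number of copies is $(1-(1-p)^{n_1})/p$, which lies between $(1-e^{-\Lambda})/p$ and $1/p$.

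Starting from the root, apply Steps 2 and 4 independently to every copy. By (7), each crossing $\omega'$ receives an expected number of copies between $(1-de^{-\Lambda})\mathsf P(\omega')$ and $\mathsf P(\omega')$.

Each copy has at most $dn_1$ offspring. By (6), its total progeny $Y$, itself included, has mean at most $D$. Put $\vartheta=1/(3d^2n_1D)$. We claim that a copy with at most $j\le d$ generations below it satisfies
$$\mathrm Ee^{\vartheta Y}\le\exp\big(\vartheta(1+1/d)^j\,\mathrm EY\big).$$
This is clear for $j=0$. For the induction step, condition on the offspring and let $X$ be $\vartheta(1+1/d)^{j-1}$ times the sum of their mean progenies. Then $0\le X\le1/d$, so
$$\mathrm Ee^{\vartheta Y}\le e^\vartheta\,\mathrm Ee^X\le e^\vartheta\big(1+(1+1/d)\mathrm EX\big).$$
Since $\mathrm EX=\vartheta(1+1/d)^{j-1}(\mathrm EY-1)$, the claim follows.

At the root we obtain $\mathrm Ee^{\vartheta Y}\le e$. With $\bar Y=\lceil(\Lambda+1)/\vartheta\rceil$, this gives
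$$\Pr(Y>\bar Y)\le e^{-\Lambda},\qquad\mathrm E(Y-\bar Y)^+\le\bar Ye^{-\Lambda}.$$
We abandon the construction if $Y$ exceeds $\bar Y$.

**Step 5: the output.** Run this process for each grid. Keep a copy if it has odd length, its last step is a jump from a state of $J$, and the current grid is the first of which it is clear. For odd $t$ we have $t^-=t-1$, so every path with these properties is a crossing for that grid.

Delete the last step of each kept copy. From the new endpoint, simulate fresh single steps until one is a jump, making at most $n_2=\lceil8K\Lambda/\zeta^2\rceil$ trials. Put the shortened path in a list once for each trial.

Every path $\omega$ of even length below $2^d$ that ends in $J$ now has expected multiplicity between $(1-(d+1)e^{-\Lambda})\mathsf P(\omega)$ and $\mathsf P(\omega)$. The longer paths ending in $J$ have total mass at most $\gamma^{2^d}\ell(J)\le e^{-\Lambda}\ell(J)$.

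Convert the list to a sampler with normalization $Z''=(d+2)n_2\bar Y\ge\ell(J)$. The missing mass just described contributes at most $(d+2)e^{-\Lambda}$ to the total variation error. By (5), abandonment contributes at most $(d+3)e^{-\Lambda}$.

To cover odd lengths, take one step of random play with probability $1/2$ before running this procedure. This gives $Z'=2Z''$. All loops have the stated polynomial bounds. □

### A.5 The sets $S_k$ and the cost

Put $Z=6m+2\Lambda$ and $E=RKk_*\Lambda$. The *cost* of a procedure is the total number of calls it triggers, with a rollout counted as one call. Let $\Phi=d^{C_1}E^{C_1I}$, where $C_1$ is a large universal constant on which the constants $C$ in this subsection do not depend.

**Lemma 8.** *The sets $S_k$ can be constructed so that they satisfy (1) and have $Z$-samplers. An evaluation of $b_j$, or a call to the sampler for $S_{j-1}$, costs at most $\Phi^j$.*

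*Proof.* Put $S_{-1}=\emptyset$ and $V_{-1}=0$. Assume that the stages before $k$ have been constructed and that the cost bound holds for $j\le k$.

**Components.** The increment $V_j-V_{j-1}$ is $G1_{\mathsf w}$ for $j=0$. For $j\ge1$ it is the difference of the two functions $G(b_j-b_{j-1})^\pm$. Call these functions the *components* of level $j$.

By Lemma 5, their charges are at most $4Rc_j$, so the components are at most $4mRc_j$. The charges vanish outside the union of $S_{j-1}$ and the terminal states. Mixing in a rollout with probability $1/(Z+1)$ gives a $(Z+1)$-sampler for this union.

Estimate each component by (4). For $q\ge1$, an entry of a table for $V_j$ with accuracy $c_k/q$ then costs at most
$$\sum_{i\le j}(Eq)^C4^{k-i}\Phi^i\le2(Eq)^C4^{k-j}\Phi^j .\tag{8}$$

**The set.** Put $\zeta=c_k/(4k+4)$. Apply Lemma 7 to each component of level $j$, divided by $4mRc_j$, with threshold $\zeta/(4mRc_j)$. Let $J_j$ be the union of the resulting sets. Outside $J_j$ we have $|\Gamma V_j-\Gamma V_{j-1}|\le2\zeta$.

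Let $\Sigma_j$ be the set where a tabulated estimate of $\Gamma V_j$, accurate to $c_k/8$, is at least $3c_k/8$. It contains $\{\Gamma V_j\ge c_k/2\}$, and $\ell(\Sigma_j)\le m4^{k-j}$ by Lemma 6(iv). Define
$$B_{-1}=\emptyset,\qquad B_j=(B_{j-1}\cup J_j)\cap\Sigma_j,\qquad S_k=B_k .$$
By induction on $j$, the set $B_j$ contains $\{\Gamma V_j\ge c_k/2+2(j+1)\zeta\}$. Taking $j=k$ gives (1).

**The sampler.** Start with an empty list and process $j=0,\dots,k$ in order:

1. For each component of level $j$, delete the listed paths that end in its set $J$. Then add the outputs of $Z'$ independent calls to its $Z'$-sampler.
2. Delete the paths that do not end in $\Sigma_j$.
3. Abandon the construction if more than $6m4^{k-j}+2\Lambda$ paths remain.

Without abandonment, the list after level $j$ contains each path $\omega$ ending in $B_j$ an expected $\mathsf P(\omega)$ times. Its size is a sum of independent Bernoulli variables with mean at most $m4^{k-j}$. Such a sum is at least $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean. By (5), the final list yields a $Z$-sampler for $S_k$ up to error $(k+2)e^{-\Lambda}$.

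By Lemma 7, (4) and (8), level $j$ costs at most $(Ed\,2^{k-j})^C\Phi^j$. For large $C_1$, the sum over $j$ is at most $2(Ed)^C\Phi^k$. The same bound covers a membership test for $S_k$.

**The inner loop.** Let $t_i$ bound the cost of evaluating $b^i$, so that $t_0\le\Phi^k$. Tabulate $V[b^i]$ as $V_k+G(b^i-b_k)$. Since $\|b^i-b_k\|\le6mRc_k$, the bounds (4) and (8) give
$$t_{i+1}\le E^C\big(t_i+(Ed)^C\Phi^k\big).$$
Hence $t_I\le d^CE^{CI}\Phi^k$. The induction closes if $C_1$ is large enough. □

### A.6 Conclusion

By (8), the whole run costs at most $\Phi^{k_*+1}$. It therefore uses at most $H\Phi^{k_*+2}$ simulator calls.

We have $I\le(RK)^C$, $d\le C\Lambda\log H$, and $\log(2/\varepsilon)\le k_*\le CM\log(M/\varepsilon)$. It follows that
$$\log\Phi\le C\log\log H+(RK)^C\log(k_*\Lambda).$$
Take $\Lambda=\lceil(RKk_*)^{C_2}\log\log H\rceil$, with $C_2$ a large universal constant. Then $\Phi^{k_*+1}\nu\le\varepsilon/2$.

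The inequality $p\log y\le y+p\log p$, applied with $y=\log\log H$, now gives
$$\log\Phi\le C\log\log H+(RK)^C\log k_* .$$
Substituting the two values of $R$ gives the two stated exponents.

With probability at least $1-\varepsilon/2$, the real run equals the ideal one. Lemma 6 then gives
$$\hat v\le P_{\hat u}V_{k_*}(x_0)\le Q^*(x_0,\hat u)$$
and
$$\hat v\ge TV_{k_*}(x_0)-2c_*\ge V^\rho(x_0)-\varepsilon/4-\varepsilon/16 .$$
So (2) holds in both cases. In case (a), it implies $\mathrm E\,\mathcal R\le\eta+\varepsilon/3+\varepsilon/2\le\varepsilon$. □

## B Proof of Theorem 2

### B.1 A composition lemma

The following argument is a variant of the conflict-complexity method of Gavinsky et al. (2019).

Let $\mu_0,\mu_1$ be laws on bit strings, and let $y$ be a hidden bit. Call the pair *$\lambda$-opaque* if some randomized procedure answers adaptive coordinate queries exactly as a sample of $\mu_y$ would, and for each $y$ and each query strategy,
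$$\Pr(\text{the procedure ever reads }y)\le\lambda\,\mathrm E[\text{number of queries}].$$

**Lemma 9.** *(i) If the transcripts of every strategy with at most $q$ queries are within total variation $\zeta$ under $\mu_0$ and $\mu_1$, then the pair is $(2q\zeta+1/q)$-opaque.*

*(ii) Take a $\lambda$-opaque pair, and replace each output bit $y'$ by an independent sample of $\mu'_{y'}$, where $(\mu'_0,\mu'_1)$ is $\lambda'$-opaque. The resulting pair is $\lambda\lambda'$-opaque.*

*Proof.* (i) Let $p_y$ be the conditional probability under $\mu_y$ that the next answer is 1. Draw a uniform $U\in[0,1]$ and answer $1\{U<p_y\}$. The procedure needs to read $y$ only if $U$ lies between $p_0$ and $p_1$.

Fix a deterministic strategy that makes at least one query. At each of the first $q$ queries, the triangle inequality bounds $\mathrm E|p_1-p_0|$ by the sum of the transcript distances before and after that query. This sum is at most $2\zeta$. So the probability of reading is at most $2q\zeta+\Pr(\text{more than }q\text{ queries})$, and Markov's inequality gives the claim. Randomized strategies follow by averaging.

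(ii) Run one inner procedure for each output bit. When it needs its bit, query the outer procedure. The outer answers have the exact law, so we may regard the bits as drawn in advance. Given the bits, each inner procedure faces a randomized strategy. The expected number of outer queries is thus at most $\lambda'$ times the expected number of original queries. Now apply the opacity of the outer pair. □

### B.2 The MDPs

Put $\tau=\lceil H/(M-2)\rceil$ and $s=\lceil\log_2M\rceil$. Then $\sqrt H\le\tau\le4H/M$.

A *window* consists of $s$ blocks of $\tau$ steps. At each step the agent chooses a bit and a fair coin is tossed. States record the whole history, and rewards are zero.

Each window has a hidden type $y\in\{0,1\}$. Draw one hidden test time uniformly in each block, and an independent fair label for each state at a test time. In a window of type 1, a history passes a test if its *action* equals the label. In a window of type 0, it passes if its *coin* equals the label. Each complete history starts a new, independently drawn window, which has type 1 exactly when all $s$ tests were passed.

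After $k$ windows, each history enters its own corridor of $\lceil H\rceil$ zero-reward steps, in which actions have no effect. The corridor ends in an absorbing state whose reward is the final type. At the root, one action leads to a window of type 1 and the other to a window of type 0, in uniformly random order.

For every realization, optimal play from type 1 surely ends in type 1. From type 0 with $j$ windows to go, it ends in type 0 with probability $(1-2^{-s})^j$. Within a given window, the optimal value depends only on the time and on whether all tests so far were passed.

The only possible critical states are therefore the root and the test states of type-1 windows. A trajectory meets at most one of these per block, besides the root. Their discounted number is at most
$$1+\frac1{1-\gamma^\tau}\le2+\frac H\tau\le M .$$

Since $\gamma^H\ge1/4$ and $1-2^{-s}\ge4^{-1/M}$, the wrong root action has regret
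$$\gamma^{1+ks\tau+\lceil H\rceil}(1-2^{-s})^k\ge\tfrac1{16}\,4^{-5ks/M}.$$
Choose $k=\lfloor M\log_4(1/(64\varepsilon))/(5s)\rfloor$. The regret is then at least $4\varepsilon$. For small $\varepsilon$, we also have $k\ge\max\{1,\,M\log(1/\varepsilon)/(C\log M)\}$.

### B.3 Indistinguishability

A window of type $y$ defines a law $\mu_y$ on the types of its successor windows. Fix a deterministic strategy that queries at most $q=\lfloor\frac12\log_2\tau\rfloor$ of these types.

Its decision tree has fewer than $2^q$ query nodes. Collect the times at which two histories queried on a common branch first differ. There are at most $q2^q$ such times, so a test time is among them with probability at most $sq2^q/\tau$.

Condition on test times that avoid them. Two histories on a common branch that share a test state then share the action and the coin there as well. Under either type, the test outcomes are independent fair bits indexed by the distinct test states. Every branch of the decision tree therefore has the same probability under both types.

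By Lemma 9(i), a window is $\lambda$-opaque with
$$\lambda=2sq^22^q/\tau+1/q\le(\log H)^{-1/2}$$
for large $H$. By Lemma 9(ii), the final types below each root action are $\lambda^k$-opaque.

Expansions reveal nothing except final types, and each final type requires traversing its own corridor. A planner with $n$ expansions thus queries at most $n/H$ of them. Answer these queries with the two procedures given by opacity. Unless one of them reads its type, the output does not depend on the order at the root. The planner is therefore correct with probability at most $\frac12+\frac12\lambda^kn/H$.

Expected regret at most $\varepsilon$ requires success probability at least $3/4$. Hence, for large $H$,
$$n\ge\tfrac12H(\log H)^{k/2}\ge H(\log H)^{k/4}\ge H(1/\varepsilon)^{M\log\log H/(C\log M)} .\qquad\square$$
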